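# Geometric Inference for Measures under Projected Transport Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chazal, Cohen-Steiner and Mérigot proved that a sublevel set of the distance to a measure has the homotopy type of an unknown shape when the data is close, in the Wasserstein distance $W_2$, to a measure carried by that shape. We replace this hypothesis by a much weaker one. The displacement of the mass only has to be small in $L^p$ after projection onto each $j$-dimensional subspace, for some $p\ge1$ and $j\ge1$. It may be biased, adversarial, and much longer than the diameter of the shape, and some mass may be moved arbitrarily. The usual distance to a measure fails in this setting. We embed it in a family of distance-like functions, one of which recovers the offsets of the shape up to ambient isotopy. We also determine, up to universal constants, the largest noise level at which the homotopy type is identifiable, for every $p$, every $j$ and every ambient dimension.

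**Key-words:** reconstruction, distance to a measure, subspace robust Wasserstein distance, isotopy

## 1 Introduction

A reconstruction theorem specifies how far data may be from a shape while still revealing its topology. Its scope depends on how this discrepancy is measured, especially in high dimension. An error of size $\sigma$ in each of $d$ coordinates has length $\sigma\sqrt d$, so a guarantee expressed through the lengths of the errors becomes void as $d$ grows. This article shows that it is enough to control their low-dimensional projections.

### 1.1 Inference using the distance to a measure

Let $\mu$ be a probability measure whose support $K\subset\mathbb R^d$ has $\alpha$-reach at least $R$. Assume that balls of radius $\rho$ centered on $K$ have mass at least $m_0$. Chazal, Cohen-Steiner and Mérigot [8, Theorems 3.5 and 4.6, Corollary 4.11] attach a function $d_{\nu,m_0}$ to any probability measure $\nu$. They show that one of its sublevel sets is homotopy equivalent to the small offsets of $K$ whenever
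$$\rho+m_0^{-1/2}\,W_2(\mu,\nu)\le \frac{R}{5+4/\alpha^2}.\tag{1}$$
They also suggest that the conclusion should hold up to isotopy.

Later variants of this function [3, 4, 11] are cheaper to represent, but their guarantees still rest on $W_2$. For offsets under Hausdorff noise, the constants of [6] were improved in [13, 20], optimal constants for sets of positive reach were found in [1], and isotopy was obtained in [7].

Another line of work assumes a stochastic model. The noise may be Gaussian [9, 17], additive with a known law [2], made of independent components [5], or centered and sub-Gaussian [15]. Some of these models allow very large noise, but they do not cover the arbitrary displacements permitted by (1). Adversarial transport combined with outliers is studied in [16]. There, projections are used to measure the estimation error, while the perturbation is measured in the full Wasserstein distance.

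### 1.2 Contributions

As in (1), we assume no stochastic model. We measure a displacement $Z$ by the largest $L^p$ norm $\sigma$ of its projections onto $j$-dimensional subspaces. Let $m$ be a lower bound for the mass of the balls of radius $\alpha^2R/24$ centered on $K$, and set
$$\Theta=m^{1/p}\max\Big\{\min(1,jm)^{1/q},\ \sqrt{\tfrac{j+q}{d+q}}\Big\},\qquad q=\max(p,2).\tag{2}$$
We prove the following, with universal constants $c,C>0$.

* If $\sigma\le c\alpha^2R\Theta$, a sublevel set of an explicit distance-like function of $\nu$ is **ambient isotopic** to the small offsets of $K$. A mass $\alpha^2m/100$ of arbitrary outliers is allowed as well. Neither the function nor the level depends on $p$ or $j$ (Theorem 4.6).
* The homotopy type is determined by $\nu$ when $\sigma\le cR\Theta$, and **no method** can determine it when $\sigma\ge CR\Theta$ (Theorem 5.1).

For $p=2$ and $j=d$ one has $\Theta=\sqrt m$, the order given by (1). For $p=2$ and $j=1$ one has $\Theta\ge m$ in every dimension. In that case the tolerance of the usual distance to a measure is at most $R/\sqrt d$, however its parameters are chosen (Proposition 5.2), so a new function is needed.

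Ours is obtained by subtracting a quantization error from the transport cost that defines $d_{\nu,m_0}$. The stability and reconstruction theorems of [8] are recovered as a limiting case, with their constants and with isotopy in the conclusion.

The analysis tests the noise through averages over sets of non-negligible mass. This idea comes from the resilience criterion of Steinhardt, Charikar and Valiant [19] for mean estimation, and Lemma 3.5 adapts one of their arguments.

## 2 Background: Projected transport costs

Throughout, $1\le j\le d$, $1\le p<\infty$ and $0<m\le1/2$. We write $\Theta=m^{1/p}\kappa$, where
$$\kappa=\max(\kappa_1,\kappa_2),\qquad \kappa_1=\min(1,jm)^{1/q},\qquad \kappa_2=\sqrt{(j+q)/(d+q)}.$$
The letters $c,C$ denote positive universal constants, which may change from line to line. Balls are closed, and $\Pi_F$ is the orthogonal projection onto a linear subspace $F$.

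### 2.1 Perturbations of a measure

For a random vector $Z$ in $\mathbb R^d$ and probability measures $\mu,\nu$, let
$$\sigma_{p,j}(Z)=\sup_{\dim F\le j}\big(\mathbb E|\Pi_FZ|^p\big)^{1/p},\qquad S_{p,j}(\mu,\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\sigma_{p,j}(Y-X).$$
Thus $S_{p,1}\le S_{p,j}\le S_{p,d}=W_p$. For $p=2$, this is the subspace robust Wasserstein distance of Paty and Cuturi [18].

**Definition 2.1.** A probability measure $\nu$ is a *$(\sigma,\beta)$-perturbation* of $\mu$ if there are random vectors $X\sim\mu$, $Y\sim\nu$ and $Z$ on a common probability space such that
$$\sigma_{p,j}(Z)\le\sigma\qquad\text{and}\qquad \mathbb P(Y\ne X+Z)\le\beta .$$

We do not assume that $Z$ is centered or independent of $X$.

As an example, move the points of an $n$-point cloud by the columns of a $d\times n$ matrix $E$. The quadratic transport cost is $\|E\|_{\rm Frob}/\sqrt n$. The cost $\sigma_{2,1}$ is $\|E\|_{\rm op}/\sqrt n$, which can be smaller by a factor $\sqrt{\min(d,n)}$.

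### 2.2 Comparison of projections

We use three standard Gaussian estimates.

* **(G1)** If $\gamma$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\mathbb P(f(\gamma)>\mathbb Ef(\gamma)+t)\le e^{-t^2/2}$ for $t\ge 0$ [14]. For $f\ge0$, this gives $\|f(\gamma)\|_{L^p}\le\mathbb Ef(\gamma)+C\sqrt p$.
* **(G2)** If $\gamma$ is standard Gaussian in $\mathbb R^j$, then $c\sqrt{j+p}\le\|\gamma\|_{L^p}\le C\sqrt{j+p}$.
* **(G3)** If $G$ is a $j\times d$ standard Gaussian matrix and $B$ is a fixed $d\times d$ matrix, then $\mathbb E\|GB\|_{\rm op}\le\sqrt j\,\|B\|_{\rm op}+\|B\|_{\rm Frob}$. This is the Chevet–Gordon inequality; see [12, Proposition 10.1].

**Lemma 2.2.** *For every symmetric matrix $0\preceq M\preceq I$,*
$$\|M^{1/2}Z\|_{L^p}\le C\sqrt{1+\frac{\operatorname{tr}M}{j+q}}\ \sigma_{p,j}(Z).$$

*Proof.* Take $G$ as in (G3), independent of $Z$, and put $A=GM^{1/2}$. The row space $F$ of $A$ has dimension at most $j$, and $|AZ|\le\|A\|_{\rm op}|\Pi_FZ|$. Conditioning on $Z$ for the equality and on $G$ for the inequality gives
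$$\|\gamma\|_{L^p}\,\|M^{1/2}Z\|_{L^p}=\|AZ\|_{L^p}\le\big(\mathbb E\|A\|_{\rm op}^p\big)^{1/p}\sigma_{p,j}(Z),$$
with $\gamma$ as in (G2). The map $G\mapsto\|A\|_{\rm op}$ is 1-Lipschitz. By (G1) and (G3), its $L^p$ norm is at most $\sqrt j+\sqrt{\operatorname{tr}M}+C\sqrt p$. We conclude with (G2) and $p\le q\le2p$. □

**Lemma 2.3.** *Let $u_1,\dots,u_N$ be unit vectors and $Z^*=\max_i|\langle u_i,Z\rangle|$. Then*
$$\|Z^*\|_{L^p}\le\lceil N/j\rceil^{1/p}\sigma_{p,j}(Z).$$
*If $N\le2/m$, then also $\|Z^*\|_{L^p}\le C\sigma_{p,j}(Z)/\kappa$.*

*Proof.* Split the vectors into $\lceil N/j\rceil$ groups of size at most $j$, with spans $F_k$. Then $(Z^*)^p\le\sum_k|\Pi_{F_k}Z|^p$, which proves the first bound.

We claim that $\|Z^*\|_{L^p}\le C(1+N/j)^{1/q}\sigma_{p,j}(Z)$. For $p\ge2$, this follows from the first bound. For $p<2$, apply Lemma 2.2 to the projection onto the span of all the $u_i$.

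When $N\le 2/m$, we have $(1+N/j)^{1/q}\le2/\kappa_1$. On the other hand, $Z^*\le|Z|$, so Lemma 2.2 with $M=I$ gives $\|Z^*\|_{L^p}\le C\sigma_{p,j}(Z)/\kappa_2$. □

## 3 Quantized distance function to a probability measure

Following [8], a function $f$ is *1-semiconcave* if $f-|\cdot|^2$ is concave. A function $\varphi:\mathbb R^d\to\mathbb R^+$ is *distance-like* if it is 1-Lipschitz, tends to infinity at infinity, and has a 1-semiconcave square.

### 3.1 Definition

By [8, Proposition 3.3], $d^2_{\nu,m_0}(x)$ is the minimum of $m_0^{-1}\int|y-x|^2d\nu'(y)$ over the submeasures $\nu'\le\nu$ of mass $m_0$. High-dimensional noise inflates this integral. We remove the part of it that $N$ points cannot account for, namely the quantization error
$$Q_N(\nu')=\inf\Big\{\int d_S^2\,d\nu'\ ;\ S\subset\mathbb R^d\text{ finite},\ 1\le\#S\le N\Big\}.$$

**Definition 3.1.** Let $0<m_0<1$ and $N\in\{2,3,\dots,\infty\}$. The *quantized distance* to a probability measure $\nu$ is given by
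$$d^2_{\nu,m_0,N}(x)=\frac1{m_0}\inf_{\nu'}\Big[\int|y-x|^2\,d\nu'(y)-Q_N(\nu')\Big],$$
where $\nu'$ ranges over the submeasures of $\nu$ with mass $m_0$ and finite second moment.

The bracket is nonnegative, as the choice $S=\{x\}$ shows. The infimum is finite because $m_0<1$ allows a boundedly supported $\nu'$. Since $Q_\infty=0$, we have $d_{\nu,m_0,\infty}=d_{\nu,m_0}$.

### 3.2 Dual formulation

Fix a probability space. A *weight* is a random variable $\omega$ with $0\le\omega\le1$ and $\mathbb E\omega=m_0$. It defines a probability $\mathbb P_\omega$, with expectation $\mathbb E_\omega f=\mathbb E[\omega f]/m_0$. Any event $B$ of probability at least $m_0$ carries a weight, for instance $m_0\mathbf 1_B/\mathbb P(B)$.

Let $\mathcal T_N$ be the set of random vectors that take finitely many values, and at most $N$ of them. Put
$$\|V\|_\omega=\sup\big\{\mathbb E_\omega\langle V,T\rangle\ ;\ T\in\mathcal T_N,\ \mathbb E_\omega|T|^2\le1\big\}$$
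if $\mathbb E_\omega|V|^2<\infty$, and $\|V\|_\omega=\infty$ otherwise.

Although $\mathcal T_N$ need not be a vector space, $\|\cdot\|_\omega$ satisfies the triangle inequality, being a supremum of linear forms. If the values of $T$ are multiples of unit vectors $u_i$, then $\langle V,T\rangle\le|T|\max_i|\langle u_i,V\rangle|$. The Cauchy–Schwarz inequality therefore gives
$$\|V\|_\omega^2\le\sup_{(u_i)}\mathbb E_\omega\max_i\langle u_i,V\rangle^2\le\mathbb E_\omega|V|^2,\tag{3}$$
where the supremum is over finite families of at most $N$ unit vectors.

**Proposition 3.2.** *If $Y\sim\nu$, then $d_{\nu,m_0,N}(x)=\inf_\omega\|Y-x\|_\omega$.*

*Proof.* The measures $\nu_\omega(A)=\mathbb E[\omega\mathbf 1_A(Y)]$ are submeasures of $\nu$ of mass $m_0$. Every such submeasure $\nu'$ arises in this way, with $\omega=\frac{d\nu'}{d\nu}(Y)$.

The set $\mathcal T_N$ is stable under multiplication by scalars. Hence, when $\mathbb E_\omega|V|^2<\infty$,
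$$\|V\|_\omega^2=\sup_{T\in\mathcal T_N}\mathbb E_\omega\big(2\langle V,T\rangle-|T|^2\big)=\mathbb E_\omega|V|^2-\inf_{T\in\mathcal T_N}\mathbb E_\omega|V-T|^2 .$$
Once the set of allowed values of $T$ is fixed, the best choice is a value nearest to $V$. Since $Q_N$ is translation invariant, we obtain
$$\|Y-x\|_\omega^2=\mathbb E_\omega|Y-x|^2-Q_N(\nu_\omega)/m_0.\tag{4}$$
Taking the infimum over $\omega$ proves the proposition. □

### 3.3 Regularity and stability

**Proposition 3.3.** *The function $d_{\nu,m_0,N}$ is distance-like.*

*Proof.* Consider a weight with $\mathbb E_\omega|Y|^2<\infty$. The function $x\mapsto\|Y-x\|_\omega$ is 1-Lipschitz, by the triangle inequality and (3). Its square is 1-semiconcave by (4). Both properties pass to the infimum.

Now choose $L>0$ with $\mathbb P(|Y|>L)\le m_0/2$. For $|x|>L$, the test vector $T=-\mathbf 1_{\{|Y|\le L\}}\,x/|x|$ gives $\|Y-x\|_\omega\ge(|x|-L)/2$ for every weight. So the function tends to infinity at infinity. □

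**Theorem 3.4 (Stability).** *For all probability measures $\mu$ and $\nu$,*
$$\|d_{\mu,m_0,N}-d_{\nu,m_0,N}\|_\infty\le m_0^{-1/2}S_{2,\min(N,d)}(\mu,\nu)\le m_0^{-1/2}W_2(\mu,\nu).$$
*If $N<\infty$ and $p\ge2$, the left-hand side is also at most $(\lceil N/j\rceil/m_0)^{1/p}S_{p,j}(\mu,\nu)$.*

*Proof.* Let $(X,Y)$ be a coupling and $Z=Y-X$. By Proposition 3.2 and the triangle inequality, the two functions differ by at most $\sup_\omega\|Z\|_\omega$.

The vectors in (3) span a subspace $F$ of dimension at most $\min(N,d)$, and $\max_i|\langle u_i,Z\rangle|\le|\Pi_FZ|$. Since $\omega\le1$, the first bound follows.

For $p\ge2$, inequality (3) and Jensen's inequality give
$$\|Z\|_\omega\le m_0^{-1/p}\sup_{(u_i)}\|Z^*\|_{L^p},\tag{5}$$
and Lemma 2.3 gives the second bound. □

### 3.4 Displacements without a second moment

When $p<2$, we cannot bound $\|Z\|_\omega$ for every weight. For reconstruction it suffices to find one good weight on each sufficiently likely event. The following minimax argument extends the pruning argument of [19] from lines to $j$-dimensional subspaces.

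**Lemma 3.5.** *Let $N\le2/m$, let $\sigma>0$ satisfy $\sigma_{p,j}(Z)\le\sigma$, and let $B$ be an event with $\mathbb P(B)\ge3m_0$. There is a weight $\omega$, vanishing outside $B$, such that*
$$\|Z\|_\omega\le Cm_0^{-1/p}\sigma/\kappa.$$

*Proof.* If $p\ge2$, any weight on $B$ works, by (5) and Lemma 2.3. Assume $p<2$, so that $q=2$.

Choose $B'\subset B$ with $\mathbb P(B')\ge2m_0$ on which $Z$ is bounded. Consider the two bounded convex sets of symmetric matrices
$$\mathcal C=\{\mathbb E_\omega[ZZ^{\mathsf T}]\ ;\ \omega\text{ a weight vanishing outside }B'\},\qquad \mathcal F=\{M\ ;\ 0\preceq M\preceq I,\ \operatorname{tr}M\le j\}.$$
By Lemma 2.2 and Markov's inequality, there is $t=Cm_0^{-1/p}\sigma$ such that $\mathbb P(|M^{1/2}Z|>t)\le m_0$ for every $M\in\mathcal F$. The event $B'\cap\{|M^{1/2}Z|\le t\}$ then carries a weight. Hence, for each $M\in\mathcal F$, some $\Sigma\in\mathcal C$ satisfies $\operatorname{tr}(M\Sigma)\le t^2$.

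Apply von Neumann's minimax theorem on $\mathcal F\times\overline{\mathcal C}$, and approximate the resulting matrix by an element of $\mathcal C$. This yields a single weight $\omega$ such that
$$\mathbb E_\omega|\Pi_FZ|^2\le2t^2\qquad\text{whenever }\dim F\le j.$$
The span of $N$ vectors is an orthogonal sum of at most $\lceil\min(N,d)/j\rceil$ such subspaces. By (3),
$$\|Z\|_\omega^2\le2t^2\lceil\min(N,d)/j\rceil .$$
Finally, $\lceil N/j\rceil\le3/\kappa_1^2$ and $\lceil d/j\rceil\le6/\kappa_2^2$. □

## 4 Applications to geometric inference

### 4.1 From homotopy equivalence to isotopy

Write $\varphi^s=\{\varphi\le s\}$ and $K^s=\{d_K\le s\}$. We call a distance-like function $\varphi$ *$(\alpha,R)$-regular*, where $0<\alpha\le1$ and $R>0$, if
$$\limsup_{y\to x}\frac{\varphi(y)-\varphi(x)}{|y-x|}\ge\alpha\qquad\text{for every }x\in\Omega:=\{0<\varphi<R\}.$$
The positive part of this upper limit is the norm of the generalized gradient used in [8]. Thus $\operatorname{reach}_\alpha(\varphi)\ge R$ implies $(\alpha,R)$-regularity.

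For a 1-semiconcave function $f$, let $\partial f(x)$ be the set of vectors $g$ such that
$$f(y)\le f(x)+\langle g,y-x\rangle+|y-x|^2\qquad\text{for all }y.\tag{6}$$
As for concave functions, these sets are nonempty, compact, convex and locally bounded, and their graph is closed.

Say that $v$ is *ascending* for $f$ at $x$ if $\langle g,v\rangle>0$ for all $g\in\partial f(x)$. Such vectors form a convex set. The function $(x,v)\mapsto\min_{g\in\partial f(x)}\langle g,v\rangle$ is lower semicontinuous, so the condition is open in $(x,v)$.

The next two lemmas are standard in the critical point theory of distance functions [6, 10]. Their proofs are in the Appendix.

**Lemma 4.1.** *If $\varphi$ is $(\alpha,R)$-regular and $x\in\Omega$, there is a point $y$ with $\varphi(y)=R$ and $|y-x|\le(R-\varphi(x))/\alpha$. Moreover, some vector is ascending for $\varphi^2$ at $x$.*

**Lemma 4.2.**

*(i) If a smooth vector field is ascending for a 1-semiconcave function $f$ at $x$, then $f$ increases strictly along its trajectories near $x$.*

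*(ii) Let $\varphi$ be $(\alpha,R)$-regular, let $\Gamma=\varphi^{-1}(R/2)$, and let $V$ be a smooth field on $\Omega$ that is everywhere ascending for $\varphi^2$. There is a homeomorphism $\Phi:\Gamma\times(0,R)\to\Omega$ such that $\varphi(\Phi(z,s))=s$ and each $\Phi(z,\cdot)$ runs forward along a trajectory of $V$.*

*(iii) If $\varphi$ is $(\alpha,R)$-regular, the inclusions $\varphi^s\subset\varphi^{s'}$ are homotopy equivalences for $0<s\le s'<R$.*

To obtain an isotopy we build a vector field adapted to two functions at once, as is done for offsets in [7, 20].

**Theorem 4.3 (Isotopy).** *Let $\varphi$ and $\psi$ be distance-like, let $\varphi$ be $(\alpha,R)$-regular, and let $0\le\varepsilon<R$. Assume that $\psi\le\varphi+\varepsilon$ everywhere and that $\psi\ge R-\varepsilon$ on $\{\varphi\ge R\}$. If $r>0$ satisfies*
$$r^2+(R+\varepsilon-r)^2/\alpha^2<(R-\varepsilon)^2,\tag{7}$$
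*then for every $s\in(0,R)$ a compactly supported isotopy of $\mathbb R^d$ carries $\varphi^s$ onto $\psi^r$.*

*Proof.* Put $a=r-\varepsilon$ and $\ell=(R-a)/\alpha$. By (7), $r<R-\varepsilon$ and $\ell<R$, so $0<a<R$. We have $\psi<r$ on $\{\varphi<a\}$ and $\psi>r$ on $\{\varphi\ge R\}$. Since $\psi^r$ is compact, it lies in $\varphi^b$ for some $b\in[a,R)$.

Let $\psi(x)=r$. Then $a\le\varphi(x)<R$, and Lemma 4.1 provides a point $y$, which satisfies $|y-x|\le\ell$. For $g\in\partial\psi^2(x)$, inequalities (6) and (7) give
$$\langle g,y-x\rangle\ge(R-\varepsilon)^2-r^2-\ell^2>0 .$$
For $g\in\partial\varphi^2(x)$, inequality (6) gives
$$\langle g,y-x\rangle\ge(R-\varphi(x))\Big[R+\varphi(x)-\frac{R-\varphi(x)}{\alpha^2}\Big].$$
The bracket increases with $\varphi(x)$. It is positive at $\varphi(x)=a$, because $a^2+\ell^2\le r^2+\ell^2<R^2$. So $y-x$ is ascending at $x$ for both $\varphi^2$ and $\psi^2$, and it remains so near $x$.

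Every other point of $\Omega$ has a neighborhood, disjoint from $\{\psi=r\}$, on which some constant vector is ascending for $\varphi^2$. A partition of unity now gives a smooth field $V$ on $\Omega$ that is ascending for $\varphi^2$ everywhere and for $\psi^2$ on $\{\psi=r\}$. Let $\Phi$ be given by Lemma 4.2.

For $z\in\Gamma$, the function $t\mapsto\psi(\Phi(z,t))-r$ is negative for $t<a$ and positive for $t>b$. It is strictly increasing near each of its zeros, so it has exactly one zero $h(z)\in[a,b]$. The graph of $h$ is closed, hence $h$ is continuous, and
$$\psi^r\cap\Omega=\{\Phi(z,t)\ ;\ t\le h(z)\}.$$

Choose $0<s_0<\min(a,s)$ and $\max(b,s)<s_1<R$. For $\lambda\in[0,1]$, act on each fiber $\{z\}\times[s_0,s_1]$ by the homeomorphism that fixes the endpoints, sends $s$ to $(1-\lambda)s+\lambda h(z)$, and is affine on either side of $s$. Transport this map by $\Phi$ and extend it by the identity. Both $\varphi^s$ and $\psi^r$ contain $\{\varphi=0\}$ and miss $\{\varphi\ge R\}$, so this is the required isotopy. □

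This theorem covers the whole range of [8, Theorem 4.6]. Indeed, suppose $\|\varphi-\psi\|_\infty\le\varepsilon$ with $\varepsilon>0$, and $4\varepsilon/\alpha^2\le r\le R-3\varepsilon$. Then (7) holds with $r+3\varepsilon$ in place of $R$, because
$$r^2+16\varepsilon^2/\alpha^2\le r^2+4r\varepsilon<(r+2\varepsilon)^2.$$
Moreover, the sets $\varphi^s$, $0<s<R$, are mutually isotopic by the same fiberwise construction.

### 4.2 Quantized distance vs. distance to the support

**Proposition 4.4.** *Let $\mu$ be a probability measure carried by a compact set $K$, with $\mu(B(y,\rho))\ge m_0$ for all $y\in K$. Suppose that $N=\infty$, or that $K$ is covered by $N$ balls of radius $\rho$. Then, for every $\nu$,*
$$\|d_{\nu,m_0,N}-d_K\|_\infty\le\rho+m_0^{-1/2}S_{2,\min(N,d)}(\mu,\nu).$$

*Proof.* A submeasure carried by $B(y,\rho)$, where $y\in K$ is nearest to $x$, gives $d_{\mu,m_0,N}(x)\le d_K(x)+\rho$. Every submeasure $\mu'$ of mass $m_0$ satisfies $Q_N(\mu')\le m_0\rho^2$. Hence $d_{\mu,m_0,N}^2\ge d_K^2-\rho^2$, and so $d_{\mu,m_0,N}\ge d_K-\rho$. Now apply Theorem 3.4. □

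With $N=\infty$, this proposition and Theorem 4.3 show that condition (1) already implies ambient isotopy. The next estimate handles all $p$ and $j$, as well as outliers.

**Proposition 4.5.** *Let $\mu$ be a probability measure carried by a compact set $K$, with $\mu(B(y,\rho))\ge m$ for all $y\in K$. Let $\nu$ be a $(\sigma,\beta)$-perturbation of $\mu$, with $\beta\le m/4$. Put $N=\lfloor1/m\rfloor+1$ and $\psi=d_{\nu,m/4,N}$. For a universal constant $C_0$,*
$$\Big(1-\frac{4\beta}m\Big)d_K-2\rho-\frac{C_0\sigma}\Theta\ \le\ \psi\ \le\ d_K+\rho+\frac{C_0\sigma}\Theta .$$

*Proof.* We may assume $\sigma>0$, the other case following by a limit. Let $m_0=m/4$, take $X,Y,Z$ as in Definition 2.1, and let $\mathcal E=\{Y=X+Z\}$. Note that $N\le2/m$. Fix $x\in\mathbb R^d$.

*Upper bound.* Let $y\in K$ be nearest to $x$. The event $B=\mathcal E\cap\{|X-y|\le\rho\}$ has probability at least $3m_0$. With the weight of Lemma 3.5,
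$$\psi(x)\le\|Y-x\|_\omega\le\|X-x\|_\omega+\|Z\|_\omega\le d_K(x)+\rho+C\sigma/\Theta .$$

*Lower bound.* Take a maximal family of points $y_i\in K$ at mutual distances greater than $2\rho$. The balls $B(y_i,\rho)$ are disjoint, so there are at most $N-1$ points. By maximality, there is a measurable index $I$ with $|X-y_I|\le2\rho$ almost surely.

Choose unit vectors $u_i$ with $\langle y_i-x,u_i\rangle=|y_i-x|$, and put $T=\mathbf 1_{\mathcal E}\,u_I$. Then $T\in\mathcal T_N$ and $|T|\le1$. On $\mathcal E$ we have
$$\langle Y-x,T\rangle\ge d_K(x)-2\rho-Z^*,\qquad Z^*=\max_i|\langle u_i,Z\rangle| .$$
So every weight $\omega$ satisfies
$$\|Y-x\|_\omega\ge\mathbb P_\omega(\mathcal E)\,d_K(x)-2\rho-\mathbb E_\omega Z^* .$$
Here $\mathbb P_\omega(\mathcal E)\ge1-\beta/m_0$. By Jensen's inequality and Lemma 2.3, $\mathbb E_\omega Z^*\le m_0^{-1/p}\|Z^*\|_{L^p}\le C\sigma/\Theta$. Proposition 3.2 concludes the proof. □

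### 4.3 Shape reconstruction under projected noise

Given $\alpha$, $R$ and $m$, call a pair $(K,\mu)$ *admissible* if $K$ is compact, $d_K$ is $(\alpha,R)$-regular, and $\mu$ is a probability measure carried by $K$ such that
$$\mu\big(B(y,\alpha^2R/24)\big)\ge m\qquad\text{for all }y\in K.$$
The last condition is the growth hypothesis of [8], required at a single scale.

**Theorem 4.6 (Reconstruction).** *There is a universal constant $c>0$ with the following property. Let $(K,\mu)$ be admissible. Suppose that, for some $p\in[1,\infty)$ and $j\in\{1,\dots,d\}$, the measure $\nu$ is a $(\sigma,\beta)$-perturbation of $\mu$ with*
$$\sigma\le c\,\alpha^2R\,\Theta\qquad\text{and}\qquad\beta\le\alpha^2m/100,$$
*where $\Theta$ is given by (2). Put*
$$N=\lfloor1/m\rfloor+1,\qquad r=\frac{6+\alpha^2}{6+6\alpha^2}\,R .$$
*Then $\{d_{\nu,m/4,N}\le r\}$ is ambient isotopic to $K^s$ for every $s\in(0,R)$.*

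*Proof.* Take $c=1/(24C_0)$, $\varepsilon=\alpha^2R/6$ and $\psi=d_{\nu,m/4,N}$. Proposition 4.5 gives $\psi\le d_K+\varepsilon$. On $\{d_K\ge R\}$, it gives
$$\psi\ge R-\alpha^2R\Big(\frac1{25}+\frac1{12}+\frac1{24}\Big)\ge R-\varepsilon .$$
Since $r=(R+\varepsilon)/(1+\alpha^2)$, the left-hand side of (7) equals $(R+\varepsilon)^2/(1+\alpha^2)$. So (7) is equivalent to $4R\varepsilon<\alpha^2(R-\varepsilon)^2$. This holds because $2/3<25/36\le(1-\alpha^2/6)^2$. By Proposition 3.3, Theorem 4.3 applies with $\varphi=d_K$. □

Three special cases show the range of the theorem.

* For $j=d$, it suffices that $W_p(\mu,\nu)<c\alpha^2R\,m^{1/p}$. This includes the earth mover's distance $W_1$.
* For $j=1$ and $p=2$, it suffices that $\|\mathbb E[ZZ^{\mathsf T}]\|_{\rm op}^{1/2}\le c\alpha^2R\,m$.
* For $j=1$ and $p\ge\max(2,\log(1/m))$, one has $\Theta\ge e^{-2}$. It then suffices that every one-dimensional marginal of $Z$ have $L^p$ norm at most $ce^{-2}\alpha^2R$.

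The last two conditions do not involve $d$, and they allow $W_2(\mu,\nu)$ to grow like $\sqrt d$.

## 5 Optimality of the noise threshold

### 5.1 The threshold for arbitrary methods

**Theorem 5.1.** *There are universal constants $c,C>0$ such that the following hold for all $d,j,p,m,\alpha,R$.*

*(i) Let $(K,\mu)$ and $(K',\mu')$ be admissible. If $\mu$ and $\mu'$ have a common $(cR\Theta,\,m/100)$-perturbation, then $K^s$ and $K'^s$ are homotopy equivalent for all $s\in(0,R)$.*

*(ii) There are admissible pairs $(K,\mu)$ and $(K',\mu')$, with $K$ and $K'$ finite and of different cardinalities, such that $\mu'$ is both a $(CR\Theta,0)$-perturbation and a $(0,m)$-perturbation of $\mu$.*

In (ii), the data $\nu=\mu'$ is compatible with both shapes. So even the number of connected components cannot be inferred.

*Proof of (i).* Take $c=1/(24C_0)$ and apply Proposition 4.5 to both pairs, with the same function $\psi$. For $x\in K'$,
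$$\tfrac{24}{25}\,d_K(x)-\tfrac R8\le\psi(x)\le\tfrac R{12},$$
so $d_K(x)<R/4$. The same holds with $K$ and $K'$ exchanged. Hence
$$K^{R/8}\subset K'^{\,3R/8}\subset K^{5R/8}\subset K'^{\,7R/8}.$$
By Lemma 4.2(iii), the composite of any two consecutive inclusions is a homotopy equivalence. The middle inclusion thus has both a left and a right homotopy inverse, so it is a homotopy equivalence. Lemma 4.2(iii) extends the conclusion to all $s$.

*Proof of (ii).* We spread the mass of one isolated point over many well-separated points, chosen so that no $j$-dimensional subspace sees much of the motion.

Let $n=\min(\lfloor1/m\rfloor-1,\,2^d)\ge1$. Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and set $G_0=0$. For $w\in(\mathbb R^j)^n$, write $\|w\|_q=(\sum_i|w_i|^q)^{1/q}$. With $\gamma$ as in (G2), define
$$A=n^{1/q}\|\gamma\|_{L^q},\qquad D=3\sqrt{dj},\qquad \|w\|_*=\min_{w=w'+w''}\Big(\frac{\|w'\|_q}A+\frac{\|w''\|_2}D\Big).$$
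We claim that the following three properties hold together with positive probability:

* (a) $|G_i|\le4\sqrt d$ for all $i$;
* (b) $|G_i-G_k|\ge\sqrt d/20$ for $0\le i<k\le n$;
* (c) $\|(LG_i)_{i=1}^n\|_*\le4$ for every linear map $L:\mathbb R^d\to\mathbb R^j$ with $\|L\|_{\rm op}\le1$.

By (G1), property (a) fails with probability at most $(2e^{-9/2})^d<0.03$.

Markov's inequality applied to $\exp(-|G_1|^2/2\delta^2)$ gives $\mathbb P(|G_1|\le\delta\sqrt d)\le(\delta\sqrt e)^d$. Each difference in (b) is distributed as $G_1$ or $\sqrt2\,G_1$, and there are at most $4^d$ of them. So (b) fails with probability at most $(\sqrt e/5)^d<0.34$.

For fixed $L$, the quantity in (c) is a $(1/D)$-Lipschitz function of $(G_i)$. Its mean is at most 1, because $|LG_i|$ is bounded by the length of a $j$-dimensional projection of $G_i$. By (G1), it exceeds 2 with probability at most $e^{-9dj/2}$. The unit ball of the operator norm has a $\frac12$-net with at most $5^{dj}$ elements, and a seminorm bounded by 2 on this net is bounded by 4 on the ball. So (c) fails with probability at most $(5e^{-9/2})^{dj}<0.06$. This proves the claim, and we fix such vectors.

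Let $\dim F\le j$. Identify $F$ with a subspace of $\mathbb R^j$ and put $w_i=\Pi_FG_i$. By (c), $w=w'+w''$ with $\|w'\|_q\le4A$ and $\|w''\|_2\le4D$. By (a), $|w_i|\le|w_i'|+\min(|w_i''|,4\sqrt d)$. Since $q\ge2$,
$$\sum_i\min(|w_i''|,4\sqrt d)^q\le(4\sqrt d)^{q-2}(4D)^2=9j\,(4\sqrt d)^q .$$
Therefore $\|w\|_q\le4A+12\sqrt d\,j^{1/q}$.

Set $v_i=40R\,G_i/\sqrt d$. The last inequality, together with (G2) and (a), gives
$$\Big(\frac1n\sum_{i=1}^n|\Pi_Fv_i|^q\Big)^{1/q}\le CR\min\Big\{1,\ \sqrt{\tfrac{j+q}d}+\big(\tfrac jn\big)^{1/q}\Big\}.\tag{8}$$
The minimum is at most $C\kappa$, as we now check. Distinguishing $q\le d$ from $q>d$ shows that $\min\{1,\sqrt{(j+q)/d}\}\le\sqrt2\,\kappa_2$. If $n=\lfloor1/m\rfloor-1$, then $n\ge1/(3m)$, so $\min\{1,(j/n)^{1/q}\}\le2\kappa_1$. If $n=2^d$, then $j/n\le d\,2^{-d}\le e^{-d/4}$, so
$$(j/n)^{1/q}\le\big(1+\tfrac d{2q}\big)^{-1/2}\le\sqrt2\,\kappa_2 .$$

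Finally, let
$$\mu=m\,\delta_0+\frac{1-m}n\sum_{i=1}^n\delta_{v_i},\qquad\mu'=\frac1n\sum_{i=1}^n\delta_{v_i},$$
with supports $K$ and $K'$. All atoms have mass at least $m$. By (b), they are at least $2R$ apart, so $d_K$ and $d_{K'}$ are $(1,R)$-regular. Both pairs are therefore admissible.

Transport $\mu$ to $\mu'$ by sending a mass $m/n$ from $0$ to each $v_i$. By (8) and $p\le q$, the displacement satisfies $\sigma_{p,j}(Z)\le Cm^{1/p}R\kappa=CR\Theta$. It is nonzero with probability $m$, which gives the other assertion. □

### 5.2 Relation with the usual distance to a measure

The quantization term cannot be dropped from Theorem 4.6.

**Proposition 5.2.** *For every $m_0\in(0,1)$ and $r\ge0$, there are an admissible pair $(K,\mu)$ and a measure $\nu$ with $S_{2,1}(\mu,\nu)\le R/\sqrt d$ such that $\{d_{\nu,m_0}\le r\}$ is not homotopy equivalent to $K^s$, $0<s<R$.*

*Proof.* If $r\ge R$, let $K=\{\pm Re_1\}$ and let $\nu=\mu$ be uniform on $K$. The function $d^2_{\nu,m_0}$ is a minimum of convex functions that all equal $R^2$ at the origin. The sublevel set is therefore star-shaped, whereas $K^s$ has two components.

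If $r<R$, let $K=\{0\}$ and let $\nu$ be uniform on the sphere of radius $R$. Then $S_{2,1}(\delta_0,\nu)=R/\sqrt d$. The sublevel set is invariant under the orthogonal group and misses the origin. It is therefore empty or retracts onto a sphere, so it is not contractible. □

## 6 Discussion

The Wasserstein hypothesis of the reconstruction theorem can be weakened to a bound on projections of the displacement, and the conclusion can be strengthened to ambient isotopy. For each of the distances $S_{p,j}$, the threshold for identifying the homotopy type has order $R\Theta$. A single sublevel set attains it up to a factor of order $\alpha^2$, a factor that also appears in (1). We have not shown that this factor is necessary.

Computation remains open. Definition 3.1 involves an $N$-means problem, and we do not claim an efficient algorithm for it, whereas $d_{\nu,m_0}$ can be evaluated by nearest neighbor queries. It would be useful to know which part of the range (2) can be reached by a tractable relaxation of $Q_N$.

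## Appendix

**Proof of Lemma 4.1.** For $0<\alpha'<\alpha$, the set
$$E=\{y\ ;\ \varphi(y)\le R,\ \varphi(y)-\varphi(x)\ge\alpha'|y-x|\}$$
is compact and contains $x$. Let $y$ maximize $\varphi$ on $E$. If $\varphi(y)<R$, regularity gives a nearby point $y'$ with $\varphi(y')<R$ and $\varphi(y')-\varphi(y)>\alpha'|y'-y|$. Then $y'\in E$, which contradicts maximality. So $\varphi(y)=R$ and $|y-x|\le(R-\varphi(x))/\alpha'$. Let $\alpha'\to\alpha$ and use the compactness of $\varphi^{-1}(R)$.

If $0\in\partial\varphi^2(x)$, then (6) gives $\varphi(y)\le\varphi(x)+|y-x|^2/(2\varphi(x))$ for all $y$, contradicting regularity. So the element $v$ of least norm in $\partial\varphi^2(x)$ is nonzero. It satisfies $\langle g,v\rangle\ge|v|^2>0$ for all $g\in\partial\varphi^2(x)$. □

**Proof of Lemma 4.2.** (i) Let $\xi$ be a trajectory of the field $V$. The function $f\circ\xi$ is locally Lipschitz. By (6), wherever it is differentiable, its derivative equals $\langle g,V(\xi(t))\rangle$ for any $g\in\partial f(\xi(t))$. By lower semicontinuity, this quantity is bounded below by a positive constant while $\xi(t)$ is near $x$.

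(ii) By the same argument, $\varphi^2$ increases along trajectories at a rate bounded away from zero on each compact set $\varphi^{-1}([s,s'])\subset\Omega$. A maximal half-trajectory confined to such a set would be defined for infinite time, and $\varphi^2$ would be unbounded on it. This is impossible. Hence, along each maximal trajectory, $\varphi$ increases strictly and takes every value in $(0,R)$.

By strict monotonicity and continuity of the flow, the point $P(x,s)$ at which the trajectory of $x$ meets $\{\varphi=s\}$ depends continuously on $(x,s)$. Let $\Phi$ be the restriction of $P$ to $\Gamma\times(0,R)$. Its inverse is the continuous map $x\mapsto(P(x,R/2),\varphi(x))$.

(iii) Lemma 4.1 and a partition of unity provide a field as in (ii). Shrinking the fibers of $\Phi$ gives a deformation retraction of $\varphi^{s'}$ onto $\varphi^s$. □
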